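\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}

\title{Online ICA from Every Initialization:\\ Sharp Escape Times and the Limits of Sampling Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) for independent component analysis must get past exponentially many unstable equilibria. Using a diffusion limit at the local maximum, Li, Wang and Liu argued that sampling noise alone does this in $\frac d4\kappa^{-1}\beta^{-1}\log\beta^{-1}$ steps, where $d$ is the dimension, $\beta$ the stepsize and $\kappa$ the tensor gap. We determine how far this picture extends. We prove matching upper and lower bounds on the convergence time from \emph{every} initial point, given by one explicit formula and uniform in $d$ for stepsizes up to $d^{-2}$ divided by logarithmic factors. The worst case is $\frac d4\kappa^{-1}\beta^{-1}\log\frac1{\beta d^2}$, with binary sources as the only exception. For these the noise degenerates at the saddles between two components, and the escape starts on the scale $\beta^2$ under a diffusion that is not Ornstein--Uhlenbeck. These saddles are slower than the local maximum for $3\le d\le7$, and for $d=2$ there is no escape. In every dimension $d\ge3$, an arbitrarily small smooth change of the nonlinearity makes their escape time exponential in $1/\beta$.
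\end{abstract}

\section{Introduction}

Stochastic gradient methods are often run on nonconvex problems with no safeguard against saddle points, in the expectation that the randomness of the data will dislodge the iterates. Li, Wang and Liu \cite{LWL} made this expectation quantitative for the tensor formulation of independent component analysis (ICA). They started SGD at the local maximum $v^*$, which weights all components equally and which they regarded as the hardest initialization. They found three phases: a slow Ornstein--Uhlenbeck escape, a fast deterministic traverse, and fluctuation around a component. They concluded that noise injection and random initialization may be unnecessary.

Their escape analysis concerns one initial point in a fixed dimension, and their phase lengths are extrapolated from weak limits on bounded time intervals. This leaves several questions open. Is $v^*$ really the hardest start? Can a trajectory lose time at one saddle after another? Do the data always supply noise in the unstable directions?

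We answer these questions by computing the convergence time as a function of the initial point. Three conclusions follow.
\begin{enumerate}
\item[(i)] Delays at successive saddles do not accumulate. Unless the sources are binary, no start is slower than $v^*$ to leading order, and the factor $\log\beta^{-1}$ of \cite{LWL} becomes $\log(\beta d^2)^{-1}$ when $d$ grows.
\item[(ii)] For binary sources, the saddle between two components is left four times more slowly than the Ornstein--Uhlenbeck picture predicts. It is harder than $v^*$ for $3\le d\le 7$. For $d=2$ it is never left.
\item[(iii)] The escape from that saddle is not robust. It can be made exponentially slow without changing the first three derivatives of the objective at the saddle.
\end{enumerate}

\noindent\textbf{More related work.}
The closest result is due to Li and Jordan \cite{LJ}. From a uniformly random start, they show that the same iteration reaches the basin of a component within $\widetilde O(d^4)$ samples, with polynomial dependence on the inverse failure probability. Their proof uses the gap between the largest coordinates that a random start provides. We borrow from \cite{LWL,LJ} the idea of comparing coordinates in pairs. Ge et al.\ \cite{GHJY} allow any start but inject noise. For models with few non-Gaussian sources, the scales $d^{-2}$ for the stepsize and $d^3$ for the time appear in \cite{Rattray,BR,BGJ,RBG}.

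Logarithmic exit times near hyperbolic equilibria are classical for nondegenerate diffusions in a fixed dimension \cite{Kifer,Bakhtin,YHL}. For discrete algorithms, the escape theorems of \cite{Pemantle,DKLH} assume a lower bound on the noise in unstable directions. That assumption fails in our examples, although we use the repeated-trials idea of \cite{Pemantle}. Sets left invariant by SGD have been studied for neural networks in \cite{CKYG}.

\medskip
\noindent\textbf{Our contribution.}
To our knowledge, this is the first sharp estimate of the convergence time of online ICA that covers all initial points and is uniform in the dimension. It identifies exactly when $v^*$ is the worst start. The proof introduces a clock in which the coordinates decouple, so that all the unstable equilibria are treated at once.

\section{Background}

The data are independent copies of $X=AY$, where $A$ is an unknown orthogonal $d\times d$ matrix and $d\ge2$.

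\begin{assumption}\label{as}
The entries of $Y$ are independent and symmetric, with $|Y_k|\le M$, $\E Y_k^2=1$ and $\E Y_k^4=\psi\ne3$.
\end{assumption}

This covers the model of \cite{LWL}. The tensor gap is $\kappa=|\psi-3|$. Always $\psi\ge1$, with equality exactly when each $Y_k$ is uniform on $\{\pm1\}$. We call this case \emph{binary}. In the basis formed by the columns of $A$, the algorithm reads
\begin{equation}\label{sgd}
v^{(n+1)}=\frac{v^{(n)}+\beta gY}{\|v^{(n)}+\beta gY\|},\qquad g=\operatorname{sign}(\psi-3)\,y^3,\qquad y=\langle v^{(n)},Y\rangle,
\end{equation}
with a fresh $Y$ at each step. Fix $\delta\in(0,1/4]$ and let
\[
\tau=\min\{n\ge 0:\|v^{(n)}\|_\infty^2\ge1-\delta\}.
\]
This is the combined length of Phases I and II in \cite{LWL}. Two unstable equilibria play a special role:
\[
v^*=(1,\dots,1)/\sqrt d,\qquad v^\dagger=(1,1,0,\dots,0)/\sqrt2 .
\]
The following lemma shows why binary sources are different.

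\begin{lemma}\label{noise}
For orthogonal unit vectors $v,w$,
\[
\E\big[\langle v,Y\rangle^6\langle w,Y\rangle^2\big]\ge\min\{1,(\psi-1)/2\}^3 .
\]
\end{lemma}

Throughout, $L=\log(1/\beta)$. The positive constants $C,c,\beta_0$ depend only on $M,\psi,\delta$, and $C,c$ may change from line to line.

\section{The Convergence Time from an Arbitrary Initialization}\label{sec:main}

We first motivate the formula. Label the coordinates of the initial point $v$ so that $v_1^2\ge\dots\ge v_d^2$, and define the gaps $G_k=1-v_k^2/v_1^2$. The mean dynamics of \eqref{sgd} is $\dot V_k=\kappa V_k(V_k^2-\sum_iV_i^4)$, see \cite{LWL}. Put $q_k=V_k^2/V_1^2$ and introduce the clock $dS=\kappa V_1^2\,dt$. Then
\[
\frac{dq_k}{dS}=-2q_k(1-q_k),\qquad \kappa\,dt=\sum_kq_k\,dS .
\]
So coordinate $k\ge2$ contributes $\int_0^\infty q_k\,dS=\frac12\log(1/G_k)$ to the time $\kappa t$. The first coordinate contributes until the second drops out.

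Noise replaces every gap below a certain resolution by that resolution. The correct value turns out to be
\begin{equation}\label{b}
b=b(v)=\frac{\sqrt\beta}{v_1^2}\,\theta,\qquad
\theta=\begin{cases}1,&\psi>1,\\[2pt] \big(\sum_{k\ge3}v_k^2+(d-2)\beta\big)^{3/2},&\psi=1.\end{cases}
\end{equation}
Accordingly we define
\begin{equation}\label{T}
\ell_k=\frac12\log\frac1{\max\{G_k,b\}}\quad(k\ge2),\qquad \ell_1=\ell_2,\qquad \T(v)=\sum_{k=1}^d\ell_k .
\end{equation}

\begin{theorem}\label{main}
Let Assumption \ref{as} hold with $(\psi,d)\ne(1,2)$. Suppose that $\beta\le\beta_0$ and $\beta d^2\le L^{-12}$. Then for every initial unit vector $v$,
\[
\E\,\big|\kappa\beta\tau-\T(v)\big|\le C\|v\|_\infty^{-2}\log L\le Cd\log L .
\]
Moreover, $\kappa\beta\tau\ge\T(v)-C\|v\|_\infty^{-2}\log L$ with probability at least $1-\beta^7$.
\end{theorem}

\begin{remark}
Let $\psi>1$. At an equilibrium with $k\ge2$ nonzero coordinates, $\T=\frac k4\log\frac1{\beta k^2}$. Adding these costs along a chain of saddles with $k=d,d-1,\dots,2$ would give a coefficient of order $d^2$ in front of $L$. Theorem \ref{main} shows that the coefficient never exceeds $d/4$, because all ties are being broken at the same time.
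\end{remark}

\section{Degenerate Noise at a Saddle Point}\label{sec:deg}

In this section the sources are binary, so $\kappa=2$. At $v^\dagger$, a sample with $Y_1=Y_2$ moves the first two coordinates equally, and a sample with $Y_1\ne Y_2$ has $y=0$. There is therefore no noise in the unstable direction $(1,-1,0,\dots,0)$.

\subsection{A Different Diffusion Limit}

For $d\ge3$ the stable coordinates fluctuate on the scale $\beta^{1/2}$. They feed the unstable direction through the cube in \eqref{sgd}.

\begin{theorem}\label{sde}
Fix $d\ge3$ and start at $v^\dagger$. With all coordinates evaluated at step $\lfloor t/\beta\rfloor$, let
\[
U_0^\beta(t)=\beta^{-2}\,\frac{v_1-v_2}{v_1+v_2},\qquad U_k^\beta(t)=\beta^{-1/2}v_k\quad(k\ge3).
\]
As $\beta\to0$, these processes converge jointly and weakly to the solution, started at zero, of
\begin{equation}\label{eq:sde}
dU_k=-U_k\,dt+2\,dB_k,\qquad dU_0=2U_0\,dt+\Sigma(U_3,\dots,U_d)^{1/2}\,dB_0 .
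\end{equation}
Here $\Sigma(u)=\E(\sum_{k\ge3}u_kY_k)^6$, and $B_0,B_3,\dots,B_d$ are independent Brownian motions.
\end{theorem}

\subsection{Failure of Escape}

This indirect noise is absent when $d=2$. In higher dimensions it disappears after a small change of the nonlinearity near zero.

\begin{theorem}\label{trap}
\begin{enumerate}
\item[(i)] If $d=2$ and $\beta<1/4$, the iteration started at $v^*=v^\dagger$ never moves.
\item[(ii)] Let $d\ge3$ and $0<a\le1/10$. In \eqref{sgd}, replace $y^3$ by a function $\phi(y)$ that vanishes for $|y|\le a$ and equals $y^3$ for $|y|\ge2a$. There is an absolute $c>0$ such that, if $\beta\le ca/d$ and $v^{(0)}=v^\dagger$, then for all $n$,
\[
\P(\tau\le n)\le nd\exp\Big(-\frac{ca^2}{\beta d^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Example (i) satisfies the distributional assumptions of \cite{LWL}. Their diffusion coefficient $\Lambda_{d,\psi}$, described there as positive, equals zero in this case.

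In (ii) one can take $\phi$ smooth and odd, within $Ca$ of $y^3$ in the $C^2$ norm. Near $v^\dagger$ the population objective then changes by a constant plus $O(\|v-v^\dagger\|^4)$. So $v^\dagger$ is still a strict saddle, with the same Hessian.
\end{remark}

\section{Phase Analysis in the Worst Case}

We now maximize over the initial point.

\begin{corollary}\label{worst}
Under the hypotheses of Theorem \ref{main}, $\ \kappa\beta\sup_v\E\tau=T^*+O(d\log L)$, where
\[
T^*=\frac d4\log\frac1{\beta d^2}\quad\text{if }\psi>1,\qquad
T^*=\max\Big\{\frac d4\log\frac1{\beta d^2},\ 2\log\frac1\beta\Big\}\quad\text{if }\psi=1 .
\]
Up to this error, the supremum is attained at $v^*$ or at $v^\dagger$.
\end{corollary}

\paragraph{Fixed dimension.}
As $\beta\to0$, we have $\kappa\beta\sup_v\E\tau/\log\beta^{-1}\to c^*$, with $c^*$ as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Sources & $c^*$ & A worst start\\
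\hline
not binary, $d\ge2$ & $d/4$ & $v^*$\\
binary, $d\ge8$ & $d/4$ & $v^*$\\
binary, $3\le d\le7$ & $2$ & $v^\dagger$\\
binary, $d=2$ & $\infty$ & $v^*=v^\dagger$\\
\hline
\end{tabular}
\end{center}

\paragraph{Growing dimension.}
Let $\beta=d^{-\alpha}$ with $\alpha>2$, and let $d\to\infty$. The expected time from $v^*$ and the worst-case expected time are both asymptotic to $\frac{\alpha-2}{4\kappa}d^{1+\alpha}\log d$. The fixed-dimension formula overstates this by the factor $\alpha/(\alpha-2)$.

\paragraph{Sample complexity.}
Take $\beta=d^{-2}(\log d)^{-13}$ with $d$ large. Then $\sup_v\E\tau\le Cd^3\log^{14}d$. By Markov's inequality and the Markov property, for $\eta\le1/2$,
\[
\P\big(\tau>Cd^3\log^{14}d\,\log(1/\eta)\big)\le\eta\qquad\text{from every initial point.}
\]
At time $\tau$ the iterate lies in the warm-start region of \cite{LJ}. So that region is reached with $\widetilde O(d^3)$ samples, without random initialization or injected noise.

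\section{Summary and discussions}

The Phase I law of \cite{LWL}, with its logarithm corrected for the dimension, is the worst-case law for every non-binary source. It cannot be extended to all sources in their model. By Theorem \ref{trap}(ii), escape in polynomial time also cannot be deduced from smoothness and negative curvature alone.

Our constants depend on $\psi$ and deteriorate as $\psi\downarrow1$, so we do not describe the crossover between nearly binary and binary sources. We also do not claim that the factor $\log L$ in the error or the exponent $12$ is optimal. For stepsizes well above $d^{-2}$, the analysis of related models in \cite{Rattray,BR} predicts that noise traps the iterates, and a different law should apply.

\appendix

\section{Detailed Proofs in Sections 2, 3 and 5}

\subsection{Proof of Lemma \ref{noise}}

The numbers $v_kw_k$ sum to zero and their absolute values sum to at most one. So each has absolute value at most $1/2$, and $\sum_kv_k^2w_k^2\le1/2$. Therefore
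\[
\E\big[\langle v,Y\rangle^2\langle w,Y\rangle^2\big]=1+(\psi-3)\sum_kv_k^2w_k^2\ge\min\{1,(\psi-1)/2\}.
\]
Now apply Jensen's inequality under the probability measure $\langle w,Y\rangle^2\,d\P$. \qed

\subsection{Proof of Theorem \ref{main}}

We write
\[
h=\kappa\beta,\qquad \ep=d\sqrt\beta\le L^{-6},\qquad N=\lceil dL^2/\beta\rceil,\qquad \ell_*=\tfrac12\log(1/b).
\]
Here $b$ refers to the initial point. Since $\beta^2\le b\le2\ep$, we have $0\le\ell_k\le\ell_*\le L$. Along the trajectory define
\[
\mu_n=\|v^{(n)}\|_\infty^2,\qquad q_k(n)=\frac{(v_k^{(n)})^2}{\mu_n},\qquad K_n=\frac1{\mu_n}=\sum_kq_k(n),\qquad S_n=h\sum_{t<n}\mu_t .
\]
Note that $S_N\ge\kappa L^2$. Also put
\[
F_k(m,n)=2h\sum_{m\le t<n}\mu_t\,q_k(t)(1-q_k(t)).
\]

We use three propositions, proved in Appendix \ref{aux}. The first says that the monotonicity properties of the mean dynamics survive the noise.

\begin{proposition}\label{good}
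Let $\gamma$ be the first $n$ at which one of the following fails:
\begin{align}
q_k(n)+F_k(m,n)&\le q_k(m)+\tfrac1{16}\quad\text{for all $k$ and all }m\le n,\label{G1}\\
K_n+\textstyle\sum_kF_k(0,n)&\le2K_0,\label{G2}\\
\mu_n&\le3\mu_0e^{2S_n}.\label{G3}
\end{align}
Then $\P(\gamma\le N)\le\beta^{10}$.
\end{proposition}

Call a pair $(i,j)$ of distinct indices \emph{live} if $q_i,q_j\ge1/2$. For a pair that is live at time zero, let $\zeta$ be the first time at which it is not. Set $\sigma=\zeta\wedge\gamma\wedge N$ and
\[
D_n=\frac{|v_i^{(n)}|-|v_j^{(n)}|}{|v_i^{(n)}|+|v_j^{(n)}|},\qquad
\Gamma_n=\prod_{t<n}\big(1+2h|v_i^{(t)}v_j^{(t)}|\big),\qquad Z_n=\frac{D_n}{\Gamma_n}.
\]
The next two propositions bound the effect of noise on a pair from above and from below.

\begin{proposition}\label{pair}
For an initially live pair, with probability at least $1-\beta^{20}$,
\begin{equation}\label{Z}
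|Z_n-D_0|\le\tfrac14|D_0|+L^{14}b\qquad\text{for all }n\le\sigma .
\end{equation}
If $\gamma>N$, then $ce^{2S_n}\le\Gamma_n\le e^{2S_n}$ for all $n\le\sigma$.
\end{proposition}

\begin{proposition}\label{life}
There is a constant $C_1$ such that, for an initially live pair and $1\le x\le10L$,
\[
\P(S_\zeta>\ell_*+C_1x\log L)\le2e^{-x}+\beta^9 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Let $I=\{k:q_k(0)\ge1/2\}$. Since $\ell_k\le q_k(0)$ for $k\notin I$,
\begin{equation}\label{I}
|I|\le2K_0,\qquad \sum_{k\notin I}\ell_k\le K_0 .
\end{equation}
Let $\mathcal E$ be the event that $\gamma>N$ and that every pair in $I$ satisfies both \eqref{Z} and $S_\zeta\le\ell_*+10C_1L\log L$. As $d^2\le1/\beta$, we have $\P(\mathcal E^c)\le\beta^7$. On $\mathcal E$, \eqref{G1} gives for $n\le N$
\begin{equation}\label{back}
q_k(n)\ge3/4\quad\Longrightarrow\quad q_k(t)\ge1/2\ \text{ for all }t\le n .
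\end{equation}

\emph{Lower bound on $\mathcal E$.}
Let $k\in I$ and $n\le N$, and suppose that $q_k(t)\ge1/2$ for all $t<n$. If $q_k(n)<1$, choose $j$ with $q_j(n)=1$. By \eqref{back}, the pair $(j,k)$ is initially live and has $\zeta\ge n$. For this pair $D_0\le G_k$ and $D_n\ge(1-q_k(n))/4$. Proposition \ref{pair} therefore gives
\[
1-q_k(n)\le4(2G_k+L^{14}b)e^{2S_n}\le12L^{14}e^{2(S_n-\ell_k)} .
\]
Put $\ell_k'=\ell_k-8\log L$. By induction on $n$, we get $q_k(n)\ge1-12L^{-2}$ whenever $S_n\le\ell_k'$.

At any such time we also have $S_n\le\ell_1'=\ell_2'$, which forces $2\in I$. Hence $q_1(n),q_2(n)\ge3/4$ and $\mu_n\le2/3$. So all these times precede $\tau$, and
\[
h\tau=\sum_k\sum_{t<\tau}h\mu_tq_k(t)\ge\sum_{k\in I}(\ell_k'-1)\ge\T(v)-CK_0\log L .
\]

\emph{Upper bound on $\mathcal E$.}
Say that $k$ \emph{competes} at time $t$ if $q_k(t)\ge3/4$ and the same holds for some other index. Let $J_t$ be the number of competing indices. For $t<\tau$,
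\[
1\le\mu_tJ_t+\frac4\delta\,\mu_t\sum_kq_k(t)(1-q_k(t)).
\]
If $J_t\ge2$, this follows from $1=\mu_t\sum_kq_k(t)$. If $J_t=0$, it follows from $\delta<1-\mu_t$. Summing over $t$ and using \eqref{G2},
\begin{equation}\label{up}
h(\tau\wedge N)\le\sum_{t<N}h\mu_tJ_t+4K_0/\delta .
\end{equation}
By \eqref{back}, any two indices competing at time $t$ form a pair in $I$ with $\zeta>t$. So the right side of \eqref{up} is at most $CdL\log L<hN$, and $\tau<N$ on $\mathcal E$. We now split the sum according to whether $S_t\le\ell_*$.

We claim that each $k\in I$ contributes at most $\ell_k+C\log L$ to the part with $S_t\le\ell_*$. There are three cases.
\begin{itemize}
\item If $G_{\max\{k,2\}}\le L^{16}b$, the trivial bound $\ell_*+1$ suffices.
\item If $k\ge2$ and $G_k>L^{16}b$, the pair $(1,k)$ has $D_0\ge G_k/4$. Proposition \ref{pair} gives $1\ge D_n\ge cG_ke^{2S_n}$ for $n\le\zeta$. Thus $S_\zeta\le\ell_k+C$, and $q_k(\zeta)<1/2$ because $D_\zeta>0$. By \eqref{back}, $k$ does not compete from time $\zeta$ on.
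\item If $k=1$ and $G_2>L^{16}b$, the previous case applies to every other index of $I$. So no index competes once $S_t>\ell_2+C$.
\end{itemize}

For the other part, let $H(x)$ be the number of unordered pairs in $I$ with $S_\zeta>\ell_*+x$. If $S_t\le\ell_*+x<S_{t+1}$, then $\binom{J_t}2\le H(x)$. As $J_t\ne1$, this gives $J_t\le2\sqrt{H(x)}$. Hence on $\mathcal E$,
\[
h\tau\le\T(v)+CK_0\log L+2\int_0^{10C_1L\log L}\sqrt{H(x)}\,dx .
\]
By Jensen's inequality and Proposition \ref{life}, the integral has expectation at most $C|I|\log L\le CK_0\log L$.

\emph{The exceptional event.}
We have shown that $\P(\tau\ge N)\le\beta^7$ from every initial point. The Markov property gives $\E\tau^2\le CN^2$. By Cauchy--Schwarz,
\[
\E\big[(h\tau+\T(v))\one_{\mathcal E^c}\big]\le CdL^2\beta^{7/2}\le1 . \qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{worst}}

If $q_3(0)\ge1/2$, then
\begin{equation}\label{fifth}
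\textstyle\sum_{k\ge3}v_k^2\ge\max\{\mu_0/2,\,1-2\mu_0\}\ge1/5 .
\end{equation}
So $b\ge c\sqrt\beta K_0$ whenever $\psi>1$ or $q_3(0)\ge1/2$. In these cases \eqref{I} yields
\[
\T(v)\le\frac{|I|}2\log\frac1\ep+K_0\log\frac d{K_0}+CK_0\le\frac d4\log\frac1{\beta d^2}+Cd .
\]
In the remaining case, $\T(v)\le2\ell_2+K_0\le2L+d$.

Conversely, $\T(v^*)=\frac d4\log\frac1{\beta d^2}+O(d)$, and for binary sources $\T(v^\dagger)=2L-O(\log d)$. The result follows from Theorem \ref{main}. \qed

\section{Detailed Proofs in Section \ref{sec:deg}}

\subsection{Proof of Theorem \ref{sde}}

We use the following criterion \cite[Corollary 7.4.2]{EK}. Suppose that, uniformly on compact sets, the increments of a chain tend to zero and their first two conditional moments, divided by $\beta$, converge to continuous limits. If the limiting martingale problem is well posed, the time-rescaled chain converges weakly to its solution. The system \eqref{eq:sde} is well posed: the $U_k$ with $k\ge3$ are Ornstein--Uhlenbeck processes, and given them the equation for $U_0$ is linear.

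We apply the one-step formulas \eqref{mom}, \eqref{coord} and \eqref{Dstep}--\eqref{Drem} of Appendix \ref{aux} to the pair $(1,2)$. On compact sets of the rescaled variables, $D=O(\beta^2)$, $v_k=O(\sqrt\beta)$ for $k\ge3$, and $v_1,v_2=2^{-1/2}+O(\beta)$. These formulas give
\begin{align*}
\E\Delta U_k&=-\beta U_k+o(\beta),&
\Delta U_k&=-\sqrt\beta\Big(\frac{Y_1+Y_2}{\sqrt2}\Big)^3Y_k+O(\beta),\\
\E\Delta U_0&=2\beta U_0+o(\beta),&
\Delta U_0&=-\sqrt\beta\,\frac{Y_1-Y_2}{\sqrt2}\Big(\sum_{k\ge3}U_kY_k\Big)^3+O(\beta).
\end{align*}
Since $(Y_1+Y_2)(Y_1-Y_2)=0$, the matrix of second moments divided by $\beta$ converges to $\operatorname{diag}(\Sigma,4,\dots,4)$. The criterion applies. \qed

\subsection{Proof of Theorem \ref{trap}}

For (i), the vector $v^*+\beta gY$ equals either $v^*$ or $(1-4\beta)v^*$.

For (ii), let $x_k=v_k/v_1$ and $r=a/d$. Let $\chi$ be the first time at which $\max_{k\ge3}|x_k|\ge r$. Consider a step before $\chi$ with $v_1=v_2>0$, so that $|\sum_{k\ge3}v_kY_k|\le a$. If $Y_1\ne Y_2$, then $|y|\le a$ and the iterate does not move. If $Y_1=Y_2$, then $1\le|y|\le2$ and the first two coordinates move equally. By induction $v_1=v_2$ through time $\chi$, so $\tau>\chi$.

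Write $\rho^2=\sum_{k\ge3}v_k^2\le a^2$. Before $\chi$ we have $|\Delta x_k|\le C\beta$, and by symmetry
\begin{align*}
\E\Delta x_k&=-\frac\beta{2v_1}\E\Big[\Big(2v_1+\sum_{l\ge3}v_lY_l\Big)^3(Y_k-x_k)\Big]+O(\beta^2)\\
&=-\frac\beta2x_k\,(4v_1^2-3\rho^2-2v_k^2)+O(\beta^2).
\end{align*}
Hence $\E\Delta|x_k|\le-\beta r/8$ while $|x_k|\ge r/2$. Take $\lambda=c'r/\beta$ with $c'$ a small absolute constant. Then $e^{\lambda|x_k|}$, stopped at $\chi$, is a supermartingale during each excursion of $|x_k|$ above $r/2$.

Each excursion starts below $3r/4$, so it reaches $r$ by time $\chi$ with probability at most $e^{-\lambda r/4}$. A union bound over the $n$ possible starting times and the coordinates completes the proof. \qed

\section{Proof of Auxiliary Results}\label{aux}

In one-step computations we condition on the current iterate $v$ and write $\Delta$ for an increment. Every $o(1)$ is uniform in $d$ and $v$ as $\beta\to0$. Let $\omega=\sum_kv_k^4\in[\mu^2,\mu]$ and $\varsigma=\operatorname{sign}(\psi-3)$. Expanding moments gives
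\begin{equation}\label{mom}
\E[gY_k]=3\varsigma v_k+\kappa v_k^3,\qquad \E[gy]=3\varsigma+\kappa\omega .
\end{equation}
Hoeffding's inequality gives $\|\langle u,Y\rangle\|_p\le C\sqrt p\,\|u\|$. Also $|y|\le M\sqrt d$. So $\beta|gy|$, $\beta|g|\,\|Y\|$ and $\beta\sqrt d\,|gY_k|$ are always at most $C\ep^2$, which justifies the Taylor expansions below. In particular,
\begin{equation}\label{coord}
\Delta v_k=\beta g(Y_k-v_ky)+O\big(\beta^2(1+y^8)(1+d|v_k|)\big).
\end{equation}

We use the following inequality \cite[Proposition 2.1]{Rio}. If $p\ge2$ and $\E[\xi\mid X]=0$, then
\begin{equation}\label{rio}
\|X+\xi\|_p^2\le\|X\|_p^2+(p-1)\|\xi\|_p^2 .
\end{equation}
With Doob's inequality, it gives for martingale differences $\xi_t$
\begin{equation}\label{mart}
\Big\|\max_{n\le N}\Big|\sum_{t<n}\xi_t\Big|\Big\|_p\le2\sqrt p\,\Big(\sum_{t<N}\|\xi_t\|_p^2\Big)^{1/2}.
\end{equation}

\subsection{Proof of Proposition \ref{good}}

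Suppose that an adapted process satisfies
\begin{equation}\label{scheme}
\Delta X_t\le a_t+C\beta^2d+\xi_t,\qquad\|\xi_t\|_p\le Cp^4\beta\sqrt d,
\end{equation}
with martingale differences $\xi_t$. We have $\beta\sqrt{dN}\le2\ep L$. Apply \eqref{mart} and Markov's inequality with $p=20L$. With probability at least $1-\beta^{20}$, for all $m\le n\le N$,
\[
X_n-X_m\le\sum_{m\le t<n}a_t+C\ep L^{11/2}=\sum_{m\le t<n}a_t+o(1).
\]
It remains to verify \eqref{scheme} for $2d+1$ processes and take a union bound. Let $i$ be an index with $v_i^2=\mu$ at the current time.

For \eqref{G1}, let $r=v_k/v_i$. The next value of $q_k$ is at most $(r+\Delta r)^2$, and
\[
\Delta r=\frac{\beta g(Y_k-rY_i)}{v_i+\beta gY_i},\qquad \E\Delta r=-h\mu r(1-r^2)+O(\beta^2d).
\]
So $X=q_k$ satisfies \eqref{scheme} with $a=-2h\mu q_k(1-q_k)$.

For \eqref{G2}, the next value of $K$ is at most
\[
K\,\frac{1+2\beta gy+\beta^2g^2\|Y\|^2}{(1+\beta gY_i/v_i)^2},
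\]
which has mean $K\{1-2h(\mu-\omega)+O(\beta^2d)\}$. Moreover $K(\mu-\omega)=\mu\sum_kq_k(1-q_k)$. So $X=K/K_0$, stopped when it first exceeds $2$, satisfies \eqref{scheme} with $a=-2h\mu\sum_kq_k(1-q_k)/K_0$ before stopping. The resulting bound shows that it is not stopped by time $N$, and gives \eqref{G2}.

For \eqref{G3}, let $f(x)=\log(x^2+1/d)$. Then $|f'|\le\sqrt d$, $0\le xf'(x)\le2$ and $|f''|\le2d$. By \eqref{mom} and \eqref{coord}, $X=f(v_k)$ satisfies \eqref{scheme} with $a=2h\mu$. Since $1/d\le\mu_0$, this gives \eqref{G3}. \qed

\subsection{The Mass Outside a Pair}

For a fixed pair $(i,j)$, put
\[
Q=\sum_{k\ne i,j}v_kY_k,\qquad \rho^2=\sum_{k\ne i,j}v_k^2,\qquad R=\rho^2+(d-2)\beta .
\]
A live pair either consists of the two largest coordinates, or the third largest $q_k$ is at least $1/2$. So by \eqref{fifth}, for binary sources and a live pair,
\begin{equation}\label{comp}
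c\,b(v)\le\sqrt\beta\,KR^{3/2}\le C\,b(v).
\end{equation}

\begin{lemma}\label{tail}
For binary sources and $d\ge3$:
\begin{enumerate}
\item[(i)] $\E\Delta(\rho^2)\ge-C\beta\mu\rho^2+\frac12\beta^2(d-2)$;
\item[(ii)] $\|\rho_n^2\one_{n\le\gamma}\|_p\le Cp^7R_0$ for all $n$ and all $p\ge2$;
\item[(iii)] for $x>0$, with probability at least $1-e^{-x}$, we have $R_n\ge R_0e^{-CS_n-x}$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
From \eqref{sgd},
\[
\Delta(\rho^2)=\frac{2\beta g(Q-\rho^2y)+\beta^2g^2(d-2-d\rho^2)}{1+2\beta gy+\beta^2g^2d}.
\]
Thus $\|\Delta(\rho^2)\|_p\le Cp^3(\beta\rho+\beta^2d)$, and by \eqref{mom}
\begin{equation}\label{rho}
\E\Delta(\rho^2)=2h\Big(\sum_{k\ne i,j}v_k^4-\rho^2\omega\Big)+\beta^2(d-2-d\rho^2)\E g^2+O(\beta^2\rho+\beta^3d).
\end{equation}
Part (i) follows because $1\le\E g^2\le C$, $\beta d\le\mu$ and $C\rho\le\frac14+C^2\rho^2$.

Part (ii) is trivial if $\rho_0^2>1/40$. Otherwise \eqref{G1} and \eqref{G2} show that, before $\gamma$, we have $\mu\ge0.24$ and $q_k\le1/8$ for $k\ne i,j$. Then \eqref{rho} is at most $-c\beta\rho^2+C\beta^2d$. By \eqref{rio}, the numbers $u_n=\|\rho_n^2\one_{n\le\gamma}\|_p$ satisfy
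\[
u_{n+1}^2\le\big((1-c\beta)u_n+C\beta^2d\big)^2+Cp^7(\beta^2u_n+\beta^4d^2).
\]
Since $\beta d\le3R_0$, induction gives $u_n\le C'p^7R_0$ for a large constant $C'$.

For (iii), note that $|g|\le C(1+d^{3/2}\rho)$. Before normalization, the coordinates outside the pair therefore move by a vector of norm $\beta|g|\sqrt{d-2}=o(1)\sqrt R$. So $R+\Delta R\ge cR$ always.

Next, $\E(\Delta R)^2\le C\beta^2R$. Also $\beta/R\le3\mu$, because either $R\ge1/3$ or $\mu\ge1/3$. Together with (i), this gives
\[
\E\frac R{R+\Delta R}\le1-\frac{\E\Delta R}R+C\frac{\E(\Delta R)^2}{R^2}\le1+Ch\mu .
\]
Hence $e^{-CS_n}/R_n$ is a nonnegative supermartingale, and (iii) is its maximal inequality.
\end{proof}

\subsection{Proof of Proposition \ref{pair}}

By symmetry of the sources we may assume $v_i,v_j>0$. One step from a live state cannot change these signs. Put
\[
s=v_i+v_j,\qquad W=Y_i-Y_j-D(Y_i+Y_j)=\frac2s(v_jY_i-v_iY_j).
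\]
The normalization in \eqref{sgd} cancels from $D$. Using \eqref{mom}, we get
\begin{equation}\label{Dstep}
\Delta D=\frac{\beta gW}{s+\beta g(Y_i+Y_j)}=\frac{\beta gW}s+e,\qquad \E\frac{\beta gW}s=2hv_iv_jD .
\end{equation}
Since $W(Y_i+Y_j)=Y_i^2-Y_j^2-D(Y_i+Y_j)^2$, the remainder satisfies
\begin{equation}\label{Drem}
|e|\le C\beta^2Kg^2\,(\one_{\psi>1}+|D|).
\end{equation}

Let $\vartheta=1$ if $\psi>1$ and $\vartheta=\rho^3$ if $\psi=1$. We claim that
\begin{equation}\label{var}
\E(gW)^2\ge c\vartheta^2,\qquad \|gW\|_p\le Cp^{3/2}(\vartheta+|D|).
\end{equation}
For $\psi>1$, the first bound follows from Lemma \ref{noise} and the second is immediate. For $\psi=1$, the variable $Q$ is symmetric and independent of $(Y_i,Y_j)$, so $\E(gW)^2\ge\E Q^6\,\E W^2\ge2\rho^6$. For the upper bound, $|W|=2|D|$ when $Y_i=Y_j$, while $|y|\le|Q|+2|D|$ when $Y_i\ne Y_j$.

Let $\xi_t$ be the term $\beta gW/s$ at step $t$, minus its conditional mean. For $n\le\sigma$,
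\begin{equation}\label{dec}
Z_n=D_0+\mathcal M_n+\mathcal R_n,\qquad \mathcal M_n=\sum_{t<n}\frac{\xi_t}{\Gamma_{t+1}},\qquad \mathcal R_n=\sum_{t<n}\frac{e_t}{\Gamma_{t+1}} .
\end{equation}
Here $\mathcal M$ is a martingale, since $\Gamma_{t+1}$ is known at time $t$. Before $\sigma$ we have $2v_iv_j\ge\mu\ge1/(2K_0)$, so for $n\le\sigma$
\begin{equation}\label{gam}
\Gamma_n\ge e^{S_n/2}\ge e^{c\beta n/K_0}.
\end{equation}
By Lemma \ref{tail}(ii) and \eqref{comp}, $\|\vartheta_t\one_{t<\sigma}\|_p\le Cp^{21/2}\theta$.

Let $2\le p\le20L$ and $\Xi=\|\max_{n\le\sigma}|Z_n|\|_p$. From \eqref{var} and \eqref{gam},
\[
\big\|\xi_t\one_{t<\sigma}/\Gamma_{t+1}\big\|_p\le Cp^{3/2}\beta\sqrt{K_0}\,\big(p^{21/2}\theta e^{-c\beta t/K_0}+\Xi\big).
\]
Apply \eqref{mart} to $\mathcal M$. For $\mathcal R$, use \eqref{Drem} and the triangle inequality. This gives
\begin{equation}\label{MR}
\Big\|\max_{n\le\sigma}|\mathcal M_n|\Big\|_p\le Cp^{13}b+Cp^2\ep L\,\Xi,\qquad
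\Big\|\max_{n\le\sigma}|\mathcal R_n|\Big\|_p\le Cp^3(\ep b+\ep^2L^2\,\Xi).
\end{equation}
The coefficients of $\Xi$ are $o(1)$, so
\begin{equation}\label{Zp}
\Big\|\max_{n\le\sigma}|Z_n-D_0|\Big\|_p\le Cp^{13}b+o(1)|D_0| .
\end{equation}
Markov's inequality with $p=20L$ proves \eqref{Z}.

Finally, $v_iv_j=\mu\sqrt{q_iq_j}$, so $\Gamma_n\le e^{2S_n}$. For a live pair, $1-\sqrt{q_iq_j}\le2q_i(1-q_i)+2q_j(1-q_j)$. If $\gamma>N$, then \eqref{G1} gives for $n\le\sigma$
\[
\log\Gamma_n\ge2S_n-2F_i(0,n)-2F_j(0,n)-CNh^2\ge2S_n-C . \tag*{$\square$}
\]

\subsection{Proof of Proposition \ref{life}}

\emph{One trial.}
A trial starts from a state where the pair is live and runs until
\[
\nu=\sigma\wedge\min\{n:S_n\ge60\log L\}.
\]
It \emph{succeeds} if $\nu=\zeta$ or $|D_\nu|\ge L^{15}b(v^{(\nu)})$. We show that it succeeds with probability at least $c$ from any such state.

Let $n_0=\lfloor K_0/(23h)\rfloor$. By \eqref{G3} and induction, $S_n\le1$ for $n\le n_0\wedge\gamma$, and $\mu_n\le23\mu_0$ for $n<n_0\wedge\gamma$. Fix a small constant $c_0>0$. If $\P(\sigma\le n_0)\ge c_0$, then $\nu=\zeta$ with probability at least $c_0-\beta^{10}$, and we are done. So assume $\P(\sigma\le n_0)<c_0$. We claim that
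\begin{equation}\label{low}
\E[\vartheta_n^2\one_{n<\sigma}]\ge c\theta^2\qquad\text{for }n_0/2\le n<n_0 .
\end{equation}
This is clear if $\psi>1$. If $\psi=1$, let $w_n=\E[\rho_n^2\one_{n\le\gamma}]$. Lemma \ref{tail}(i) and Proposition \ref{good} give, for $n<n_0$,
\[
w_{n+1}\ge(1-C\beta\mu_0)w_n+\tfrac14\beta^2(d-2).
\]
So $w_n\ge cR_0$ in the range of \eqref{low}. By Cauchy--Schwarz and Lemma \ref{tail}(ii),
\[
\E[\rho_n^2\one_{n<\sigma}]\ge w_n-C\sqrt{c_0}\,R_0\ge cR_0/2
\]
if $c_0$ is small enough. Jensen's inequality and \eqref{comp} now give \eqref{low}.

Put $B=|D_0|+b$. By \eqref{Zp} and \eqref{MR}, we have $\|\max_{n\le\sigma}|Z_n|\|_4\le CB$ and $\|\mathcal R_\nu\|_2=o(1)B$. For $n<n_0\wedge\sigma$ we have $n<\nu$ and $\Gamma_{n+1}\le e^2$. At these times, \eqref{Dstep} and \eqref{var} show that the conditional variance of $\xi_n$ is at least $c\beta^2K_0\vartheta_n^2-C\beta^2D_n^2$. Therefore
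\[
\E(D_0+\mathcal M_\nu)^2\ge D_0^2+c\beta^2K_0n_0\theta^2-C\beta^2n_0B^2\ge cB^2 .
\]
Thus $\|Z_\nu\|_2\ge cB$, and the Paley--Zygmund inequality gives $\P(|Z_\nu|\ge cb)\ge c$.

Next use \eqref{G2}, \eqref{comp}, and Lemma \ref{tail}(ii) with $p=20L$ and a union bound over $n\le N$. Outside an event of probability $o(1)$, we have $\gamma>N$ and $b(v^{(n)})\le L^{11}b$ for all $n<\sigma$. Suppose this holds, $|Z_\nu|\ge cb$ and $\nu<\zeta$. Then $\nu<N$ and $S_\nu\ge60\log L$, so \eqref{gam} gives
\[
|D_\nu|\ge cL^{30}b\ge L^{15}b(v^{(\nu)}).
\]
So the trial succeeds with probability at least $c$.

\medskip
\emph{Repeated trials.}
After each failure the pair is still live, and we begin a new trial using the strong Markov property. Each trial advances $S$ by at most $61\log L$. So with probability at least $1-e^{-x}$, the first successful trial ends at a time $n_1$ with $S_{n_1}\le Cx\log L$. In particular $n_1<N$. If $n_1=\zeta$, there is nothing more to prove.

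Otherwise, write $b_1=b(v^{(n_1)})$ and apply Propositions \ref{good} and \ref{pair} to the chain restarted at $n_1$. With probability at least $1-2\beta^{10}$,
\[
1\ge|D_n|\ge cb_1e^{2(S_n-S_{n_1})}\qquad\text{for }n_1\le n\le\zeta\wedge(n_1+N).
\]
Since $b_1\ge\beta^2$ and $S_{n_1+N}-S_{n_1}\ge\kappa L^2$, this forces $\zeta<n_1+N$ and
\[
S_\zeta\le S_{n_1}+\tfrac12\log(1/b_1)+C .
\]
Finally, by \eqref{G3}, \eqref{comp} and Lemma \ref{tail}(iii), we have $\log(1/b_1)\le\log(1/b)+C(S_{n_1}+x)$ outside an event of probability $e^{-x}+\beta^{10}$. Hence $S_\zeta\le\ell_*+C_1x\log L$, except with probability at most $2e^{-x}+\beta^9$. \qed

\end{document}
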